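\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\cS{{\cal S}}
\def\dd{{\rm d}}
\def\dist{{\rm dist}}
\def\1{\mbox{1\hspace{-.25em}I}}

\begin{document}
\title{On Distribution Free Goodness-of-Fit Tests for Singular Models of Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotically distribution free goodness-of-fit tests are constructed for small noise diffusions, ergodic diffusions, periodic Poisson processes and i.i.d.\ observations under a compact, possibly singular, null hypothesis. The parameter can have any dimension, it need not be identifiable, and the Fisher information can degenerate or fail to exist. The statistic converges to the Cram\'er-von Mises law uniformly over the hypothesis, and the test is consistent. Where the hypothesis is well approximated by a cone, the test has nontrivial power at the parametric rate in every direction outside the Zariski closure of this cone. If the cone spans a finite-dimensional space, then no uniformly asymptotically distribution free test has such power in any other direction.
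\end{abstract}
\noindent MSC 2000 Classification: 62M02, 62G10, 62G20.

\bigskip
\noindent{\sl Key words: goodness-of-fit tests, asymptotically distribution free tests, similar tests, singular models, small noise, ergodic diffusion, Poisson processes.}

\section{Introduction}

We study goodness-of-fit (GoF) tests for three models observed in continuous time: a diffusion with noise level $\varepsilon\to0$, an ergodic diffusion on $[0,T]$ with $T\to\infty$, and a Poisson process observed over $n\to\infty$ periods. We write $\varphi$ for $\varepsilon$, $T^{-1/2}$ or $n^{-1/2}$, and $S$ for the unknown trend coefficient or intensity. The basic hypothesis is
$$
{\cal H}_0\quad:\qquad S\in\cS_0=\{S(\vartheta,\cdot),\ \vartheta\in\Theta\}.
$$

Consider first the regular case. Suppose that $\vartheta$ is one-dimensional and identifiable, that $S(\vartheta,\cdot)$ has two derivatives in $\vartheta$, and that the Fisher information is positive. Kutoyants \cite[Propositions 1--5]{Kut} showed that a change of time turns the limit of the score-function process, evaluated at the maximum likelihood estimator, into a Brownian bridge $B$. His statistics therefore converge to
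$$
\Delta=\int_0^1B(\tau)^2\,\dd\tau,\qquad \Pb(\Delta>c_\alpha)=\alpha .
$$
The tests with the threshold $c_\alpha$ are {\it asymptotically distribution free} (ADF). They belong to the class ${\cal K}_\alpha$ of tests whose rejection probability tends to $\alpha$ at each point of $\cS_0$.

The reason is geometric. Near a point $S_0\in\cS_0$ the problem resembles that of observing $x\sim{\cal N}(\mu,I)$ and testing $\mu\in C$, where $C$ is the tangent cone of $\cS_0$. In the regular case $C$ is a linear space, and a projection removes $\mu$. Now take a periodic intensity with unknown amplitude and phase,
\begin{equation}\label{phase}
S(\vartheta,t)=\lambda_0+\vartheta_1\,g(t-\vartheta_2).
\end{equation}
At $\vartheta_1=0$ the cone $C$ consists of the multiples of the shifts of $g$. Its span can be dense in $L^2$, and then a continuous linear transformation which removes the parameter removes every alternative too.

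Our goal is to obtain ADF tests without the regularity conditions, and to find out which alternatives such tests can detect. We construct a statistic $\Delta_\varphi$ and prove the following.
\begin{enumerate}
\item For any compact family $\cS_0$ we have $\Delta_\varphi\Rightarrow\Delta$ uniformly on $\cS_0$, and the test is consistent against all fixed alternatives (Proposition~\ref{P1}). In the small noise model this requires the trend coefficients to be distinguished by their limit paths.
\item The test has nontrivial power against the alternatives $S_0+\varphi u$ whenever $u$ violates a polynomial equation satisfied by $C$ (Proposition~\ref{P2}). In example \eqref{phase} these are all $u\notin C$.
\item If $C$ spans a finite-dimensional space, then every test whose rejection probability tends to $\alpha$ uniformly on $\cS_0$ has limit power $\alpha$ in all the remaining directions (Proposition~\ref{P3}).
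\item The score-function statistic can be kept at the regular points, so that no local power is lost there (Proposition~\ref{P4}).
\end{enumerate}
The first property alone could be obtained by tossing a coin whenever the data are close to $\cS_0$. Such a test has no local power, and the difficulty is to have the first two properties together. Our test is also randomized, and we do not try to make its constants practical. For cones with infinite-dimensional span we do not prove optimality in general.

We replace the projection by the identity $\Ex[x_if(x)-\partial_if(x)]=\mu_i\Ex f(x)$. For a polynomial $P$ it gives
$$
\Ex\left[P(x-\nabla)^2f\right]=P(\mu)^2\,\Ex f(x).
$$
If $P$ vanishes on $C$, this mean is zero under the hypothesis. If $f$ is close to $P^{-2}$ far from the zeros of $P$, it is close to one under distant alternatives. We need the function in brackets to be bounded, and we do not know $S_0$, hence neither $C$ nor $P$. Both problems are solved by optimizing over all polynomials at once.

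For regular families, ADF tests are provided by the martingale and unitary transformations of Khmaladze \cite{Kh81,Kh16}. See \cite{KK,Kut2} for diffusions and \cite{BCL,CKL} for recent results on point processes. These works assume a smooth and identifiable parametrization. In singular models the usual statistics have limits which depend on the tangent cone \cite{Ch,Da,Dr}, and robust procedures such as that of \cite{Hi} control the level but are not distribution free.

The use of differential operators to construct similar tests is due to Wijsman \cite{Wi}. Linnik \cite{Li} developed it, together with the analytic continuation method on which our Proposition~\ref{P3} rests. Similar tests are known for the particular cone $\mu_1\mu_2=0$ \cite{GG,MC}, and McCormack \cite{Mc} uses sums of squares to obtain unbiased tests of algebraic multinomial hypotheses. The randomized tests of \cite{SDL} for given polynomial constraints remain valid at singular points. Their power guarantee needs constraint values of order at least $n^{-1/2}$, whereas local alternatives give the order $n^{-1}$ or less where the gradients vanish. The function $R$ below is a Christoffel--Darboux kernel (see \cite{PPL} for its use in detecting algebraic sets), built with a variant of H\"ormander's weight $\tilde P$ \cite{Ho}.

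\section{Distribution Free Tests}

The functions $S$ under the hypothesis and under the alternatives belong to a bounded subset $\cS$ of a normed space. A {\it direction} at $S_0$ is a limit $u=\lim_{s\downarrow0}s^{-1}(S_s-S_0)$ along a path $S_s\in\cS$. We denote by $|\cdot|$ the Euclidean or $\ell^2$ norm, by $\|\cdot\|_1$ the trace norm, by $\Pi_k$ the projection on the first $k$ coordinates, and by $c$ various positive constants. Only three properties of the models are used.

\medskip
${\cal N}.$ {\it There are a statistic $Y_\varphi\in\ell^2$, a continuous map $m:\cS\to\ell^2$, and covariance operators $\Sigma(S)$, continuous in the trace norm and of trace at most one, such that $S_\varphi\to S$ in $\cS$ implies}
$$
\varphi^{-1}\left(Y_\varphi-m(S_\varphi)\right)\Longrightarrow{\cal N}(0,\Sigma(S))\qquad\mbox{\it under }\Pb_{S_\varphi}.
$$

${\cal D}.$ {\it For each $S_0\in\cS$ there is a bounded linear operator $L$ such that}
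$$
|m(S)-m(S_0)-L(S-S_0)|\le c\,\|S-S_0\|^{3/2},\qquad S\in\cS .
$$

${\cal L}.$ {\it Under $\Pb_{S_0}$, for every path with a direction $u$,}
$$
\ln\frac{\dd\Pb_{S_\varphi}}{\dd\Pb_{S_0}}=\Lambda_\varphi(u)-\frac{{\rm I}(u)}2+o_{\Pb}(1).
$$
{\it On the span of the directions the score-function $\Lambda_\varphi$ is linear, $\Lambda_\varphi(u)\Rightarrow{\cal N}(0,{\rm I}(u))$, and $Lu=0$ implies ${\rm I}(u)=0$.}

\medskip
We first verify these properties for each model. The $k$-th coordinate of $\varphi^{-1}(Y_\varphi-m(S))$ will have second moment at most $c\,4^{-k}$, uniformly in $S$. Hence in ${\cal N}$ it suffices to check the convergence of finite-dimensional distributions and the continuity of the entries of $\Sigma$. The bound on the trace is obtained by multiplying $Y_\varphi$ by a constant, which we omit. The constant $A$ below is arbitrary but fixed.

\subsection{Small Noise Diffusion Processes}

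We observe
$$
\dd X_t=S(t,X_t)\,\dd t+\varepsilon\sigma(t,X_t)\,\dd W_t,\qquad X_0=x_0,\quad0\le t\le T,
$$
where the known function $\sigma>0$ is continuous and Lipschitz in $x$. Let $\cS$ consist of the continuous functions with $|S(t,0)|,|S'_x|,|S''_{xx}|\le A$, and put $\|S\|=\sup|S(t,x)|/(1+|x|)$. Let $x_t(S)$ be the solution for $\varepsilon=0$. For a dense sequence $t_k\in[0,T]$ we set
$$
Y_\varphi=\left(2^{-k}X_{t_k}\right)_{k\ge1},\qquad m(S)=\left(2^{-k}x_{t_k}(S)\right)_{k\ge1}.
$$
By Gronwall's lemma,
$$
\Ex_S\sup_t|X_t-x_t(S)|^2\le c\,\varepsilon^2,\qquad\sup_t|x_t(S)-x_t(S_0)|\le c\,\|S-S_0\| .
$$
The bound on the second derivatives gives $|(S-S_0)'_x|\le c\|S-S_0\|^{1/2}$ on bounded sets. Write $x_t=x_t(S_0)$ and $a_t=(S_0)'_x(t,x_t)$, and apply Taylor's formula and Gronwall's lemma again. If $S_\varphi\to S_0$, then $\varepsilon^{-1}(X_t-x_t(S_\varphi))$ converges in probability, uniformly in $t$, to the Gaussian solution of
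$$
\dd y_t=a_ty_t\,\dd t+\sigma(t,x_t)\,\dd W_t,\qquad y_0=0 .
$$
This gives ${\cal N}$. In the same way, for $u=S-S_0$ the difference $x_t(S)-x_t$ is within $c\|u\|^{3/2}$ of the solution of $\dd y_t/\dd t=a_ty_t+u(t,x_t)$, $y_0=0$. This gives ${\cal D}$, and $Lu=0$ if and only if $u(t,x_t)\equiv0$. Girsanov's formula gives ${\cal L}$ with
$$
\Lambda_\varphi(u)=\int_0^T\frac{u(t,x_t)}{\sigma(t,x_t)}\,\dd W_t .
$$

\subsection{Ergodic Diffusion Processes}

We observe
$$
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad X_0=x_0,\quad0\le t\le T,
$$
where $\sigma>0$ is known and continuous, and $\sigma^{\pm1}$ have polynomial majorants. Fix $p>0$, put $\|S\|={\rm ess}\sup|S(x)|/(1+|x|^p)$, and let $\cS$ be the convex class
$$
\|S\|\le A,\qquad{\rm sgn}(x)\,S(x)/\sigma(x)^2\le-1/A\quad\mbox{for }|x|\ge A .
$$
The invariant density $f_S$ is proportional to $\sigma(x)^{-2}\exp\{2\int_0^xS/\sigma^2\}$. It determines $S$, and its tails are exponentially small uniformly in $S$. Let $F_S$ be its distribution function. A one-dimensional diffusion is stochastically increasing in its initial value, so
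$$
\Pb_S(X_t>y)\le\frac{1-F_S(y)}{1-F_S(x_0)},\qquad\Pb_S(X_t<y)\le\frac{F_S(y)}{F_S(x_0)} .
$$
Thus each moment of $X_t$ is bounded uniformly in $t$ and $S$. For a dense sequence $a_k\in\RR$ let $g_k(x)=2^{-k}\1_{\{x<a_k\}}$ and
$$
Y_\varphi=\Big(\frac1T\int_0^Tg_k(X_t)\,\dd t\Big)_{k\ge1},\qquad m(S)=\Big(\int g_kf_S\Big)_{k\ge1}.
$$
For $g$ with a polynomial majorant put $\bar g=\int gf_S$ and
$$
H'_g(x)=\frac2{\sigma(x)^2f_S(x)}\int_{-\infty}^x(g-\bar g)f_S=-\frac2{\sigma(x)^2f_S(x)}\int_x^\infty(g-\bar g)f_S .
$$
Since $\exp\{2\int_x^yS/\sigma^2\}\le e^{-2(y-x)/A}$ for $y\ge x\ge A$, and similarly on the left, $H'_g$ has a polynomial majorant which does not depend on $S$. The It\^o formula gives
$$
\int_0^T\left[g(X_t)-\bar g\right]\dd t=H_g(X_T)-H_g(x_0)-\int_0^TH'_g(X_t)\sigma(X_t)\,\dd W_t .
$$
The second moment of this expression is $O(T)$, uniformly in $S$ and in $g$ with a given majorant. This is a uniform law of large numbers, which we apply to $H'_{g_k}H'_{g_l}\sigma^2$. The martingale central limit theorem then yields ${\cal N}$ with $\Sigma_{kl}=\int H'_{g_k}H'_{g_l}\sigma^2f_S$. These entries are continuous by dominated convergence.

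Let $u=S-S_0$ and $V(x)=2\int_0^xu/\sigma^2$. Along the segment from $S_0$ to $S$ the invariant density has the first derivative $(V-\bar V)f$, and its second derivative has $L^1$ norm at most $c\|u\|^2$. This gives ${\cal D}$. If $Lu=0$, then $V$ is constant and $u=0$. Girsanov's formula and the law of large numbers give ${\cal L}$ with
$$
\Lambda_\varphi(u)=\frac1{\sqrt T}\int_0^T\frac{u(X_t)}{\sigma(X_t)}\,\dd W_t .
$$

\subsection{Periodic Poisson Processes}

The $n$ periods are independent Poisson processes $X_1,\ldots,X_n$ on $[0,\tau_*]$ with intensity $S$. Let $\cS=\{1/A\le S\le A\}$ with the $L^2$ norm. Let $2^kg_k$ run through the constant $1$ and the sines and cosines of period $\tau_*$, and put
$$
Y_\varphi=\Big(\frac1n\sum_{j=1}^n\int g_k\,\dd X_j\Big)_{k\ge1},\qquad m(S)=\Big(\int g_kS\Big)_{k\ge1}.
$$
Lyapunov's central limit theorem gives ${\cal N}$ with $\Sigma_{kl}=\int g_kg_lS$. The map $m=L$ is linear and one-to-one. For a path with direction $u$ put $w=S_\varphi/S_0-1$. Then $A^{-2}\le1+w\le A^2$ and $\sqrt n\,w\to u/S_0$ in $L^2$. By uniform integrability,
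$$
\sqrt n\ln(1+w)\to\frac u{S_0}\ \mbox{ in }L^2,\qquad n\left[w-\ln(1+w)\right]\to\frac{u^2}{2S_0^2}\ \mbox{ in }L^1 .
$$
Substituting these limits in the likelihood ratio we obtain ${\cal L}$ with
$$
\Lambda_\varphi(u)=\frac1{\sqrt n}\sum_{j=1}^n\int\frac u{S_0}\,\left[\dd X_j-S_0\,\dd t\right].
$$

\subsection{Gaussian Observations}

Let $Z\subset\RR^K$ be any nonempty compact set, and let $Z'$ be a maximal $1/K$-separated subset of $Z$. We construct the conditional distribution function of a $p$-value for the hypothesis that a Gaussian mean belongs to $Z$.

Let $\nu$ be a standard Gaussian vector in $\RR^K$. For a constant $r>1$ put
$$
d_k(x)=\dist(\Pi_kx,\Pi_kZ),\quad d(x)=\sum_{k=1}^K2^{-k}\Ex\,d_k(x+\nu),\quad\rho(x)=\left(r^6+d(x)\right)^{1/6}.
$$
As $|\Ex\,d_k(x+\nu)-d_k(x)|\le\sqrt k$, we have
\begin{equation}\label{d}
2^{-k}d_k(x)-2\le d(x)\le\dist(x,Z)+2,\qquad k\le K.
\end{equation}
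Write $[y]=(1+y\cdot y)^{1/2}$. On the polynomials of degree at most $K$ in $K$ variables introduce the scalar product
\begin{align}
G_x(P,Q)=P(x)Q(x)&+\rho(x)^6\sum_{j\ge1}r^{2j}\,D^jP(x)\cdot D^jQ(x)\nonumber\\
&+K\sum_{z\in Z'}e^{-[z-x]}P(z)Q(z),\label{G}
\end{align}
where $D^jP$ is the array of all $K^j$ partial derivatives of order $j$. We identify $G_x$ with its matrix in the basis of monomials, and $e(y)$ is the vector of these monomials. For $0\le t\le1$ define
\begin{equation}\label{R}
R(x,y)=\sup_{P\ne0}\frac{P(y)^2}{G_x(P,P)}=e(y)\cdot G_x^{-1}e(y),\qquad b_t(x)=\frac{\rho(x)t}{1-t+\rho(x)t}-t .
\end{equation}
We have $0\le R(x,x)\le1$. For $0<t<1$ the quantity $b_t$ is positive and increases to $1-t$ as $\rho\to\infty$.

For a smooth function $F(x,y)$ which is a polynomial in $y$, let ${\cal T}_\Sigma F$ be the finite sum
\begin{equation}\label{T}
{\cal T}_\Sigma F(x)=\sum_{i,l\ge0}\frac{(-1)^{i+l}}{i!\,l!\,2^l}\,(\nabla_x\cdot\Sigma\nabla_y)^i(\nabla_y\cdot\Sigma\nabla_y)^lF(x,y)\Big|_{y=x}.
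\end{equation}
Finally, put
$$
\Psi(t,x,\Sigma)=t+{\cal T}_\Sigma\left[b_tR\right](x).
$$

\begin{lemma}\label{L1}
There are absolute constants $r$ and $c$ such that the following holds for all $K$, all $Z$ and all covariance matrices $\Sigma,\Sigma'$ of trace at most one.
\begin{enumerate}
\item[(i)] The map $t\mapsto\Psi(t,x,\Sigma)$ is an increasing homeomorphism of $[0,1]$, and $|\Psi(t,x,\Sigma)-t-b_t(x)R(x,x)|\le c\rho(x)^{-3}$.
\item[(ii)] $|\Psi(t,x,\Sigma)-\Psi(t,x',\Sigma')|\le c\left(|x-x'|+\|\Sigma-\Sigma'\|_1\right)$.
\item[(iii)] If $x\sim{\cal N}(\mu,\Sigma)$, then $\Ex\Psi(t,x,\Sigma)=t+\Ex\,b_t(x)R(x,\mu)$.
\item[(iv)] If moreover $\mu\in Z$, then $0\le\Ex\Psi(t,x,\Sigma)-t\le c/K$.
\end{enumerate}
\end{lemma}
{\bf Proof.} The constants $c$ and $\eta$ in this proof are absolute and do not depend on $r$. Fix $x\in\RR^K$ and write $\rho=\rho(x)$.

We begin by continuing $G$ and $b_t$ holomorphically to the points $x+\zeta$ with small $\zeta\in\mathbb C^K$. We have $d(x)=\Ex f(x+\nu)$ with a $1$-Lipschitz function $f$, so $d$ is entire and
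$$
d(x+\zeta)-d(x)=\Ex\left[\left(f(x+\nu)-d(x)\right)\left(e^{\zeta\cdot\nu-\zeta\cdot\zeta/2}-1\right)\right].
$$
By the Cauchy--Schwarz and Gaussian Poincar\'e inequalities, its modulus is at most $(e^{|\zeta|^2}-1)^{1/2}$. Hence $|\rho(x+\zeta)/\rho-1|\le c|\zeta|$. For real $y$ and $|\zeta|\le1/4$ we have $|2y\cdot\zeta+\zeta\cdot\zeta|\le3|\zeta|[y]$, so $|[y+\zeta]-[y]|\le c|\zeta|$.

Let $\|P\|_x^2$ be the sum of the first two terms of $G_x(P,\bar P)$. The inequality $|D^j(\zeta\cdot\nabla P)|\le|\zeta|\,|D^{j+1}P|$ gives $\|\zeta\cdot\nabla P\|_x\le|\zeta|\,\|P\|_x$. By Taylor's formula,
$$
\|P(\cdot+\zeta)-P\|_x\le(e^{|\zeta|}-1)\|P\|_x .
$$
These three estimates show that
$$
|G_{x+\zeta}(P,Q)-G_x(P,Q)|\le c|\zeta|\,G_x(P,\bar P)^{1/2}G_x(Q,\bar Q)^{1/2}.
$$
Therefore, on a ball $|\zeta|\le\eta<1$, the matrix $M(\zeta)=G_x^{1/2}G_{x+\zeta}^{-1}G_x^{1/2}$ is holomorphic with norm at most $2$, and $|\rho(x+\zeta)-\rho|\le\rho/2$. The last inequality implies
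$$
|b_t(x+\zeta)|\le c,\qquad|\partial_tb_t(x+\zeta)|\le c\rho .
$$

Next we estimate the terms of \eqref{T}. Write $R(x+\zeta,y)=v(y)\cdot M(\zeta)v(y)$ with $v(y)=G_x^{-1/2}e(y)$. Then $|v(x)|\le1$, and for real unit vectors $a_1,\ldots,a_j$, $j\ge1$,
$$
|\partial_{a_1}\cdots\partial_{a_j}v(x)|=\sup_{P\ne0}\frac{|\partial_{a_1}\cdots\partial_{a_j}P(x)|}{G_x(P,P)^{1/2}}\le\rho^{-3}r^{-j}.
$$
Differentiate $b_tR$ along unit vectors, $i$ times in $x$ and $j\ge1$ times in $y$. We use Leibniz's rule in $y$ and Cauchy's inequality on a polydisc of radius $\eta/i$ in $x$. As $i^i\le e^ii!$, at $y=x$ the result is bounded by
\begin{equation}\label{der}
c\,\rho^{-3}\,i!\,(e/\eta)^i\,(2/r)^j .
\end{equation}
For $j=0$ the same bound holds without the factor $\rho^{-3}$. For $(\partial_tb_t)R$ both bounds are multiplied by $\rho$.

Write $\Sigma=\sum_k\lambda_ka_ka_k^\top$ with unit vectors $a_k$ and $\sum\lambda_k\le1$, and take $r\ge4e/\eta$. By \eqref{der} with $j=i+2l$, the term $(i,l)\ne(0,0)$ of ${\cal T}_\Sigma[b_tR]$ is at most $c\rho^{-3}2^{-i}/l!$ in modulus. Summation gives the estimate in (i). Since $1+\partial_tb_t(x)=\rho(1-t+\rho t)^{-2}\ge\rho^{-1}$, it also gives
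$$
\partial_t\Psi\ge1+R(x,x)\,\partial_tb_t(x)-c\rho^{-2}\ge\rho^{-1}-c\rho^{-2}.
$$
We fix $r$ larger than this constant $c$. Then $\partial_t\Psi>0$, because $\rho\ge r$. As $b_0=b_1=0$, (i) is proved.

Differentiating \eqref{T} along a unit vector adds one derivative in $x$ or in $y$. Replacing the $i+l$ factors $\Sigma$ by $\Sigma'$ one at a time changes the term $(i,l)$ by at most $c(i+l)2^{-i}\|\Sigma-\Sigma'\|_1/l!$. Thus (ii) follows from the convergence of $\sum(1+i+l)2^{-i}/l!$.

Let $x\sim{\cal N}(\mu,\Sigma)$, and let $f$ and all its derivatives have polynomial majorants. A Gaussian change of measure gives
$$
\Ex\left[f(x-\Sigma s)\,e^{s\cdot x-s\cdot\Sigma s/2}\right]=e^{s\cdot\mu}\,\Ex f(x),\qquad s\in\RR^K .
$$
For a polynomial $Q$ apply $Q(\nabla_s)$ at $s=0$. The result is $\Ex{\cal T}_\Sigma F(x)=\Ex F(x,\mu)$ for $F(x,y)=f(x)Q(y)$. By the bounds above and Taylor's formula at $y=x$, the function $b_tR$ is a finite sum of such products. This proves (iii).

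If $\mu\in Z'$, then the last term of \eqref{G} gives $R(x,\mu)\le K^{-1}e^{[x-\mu]}$. Moreover $\Ex\,e^{[x-\mu]}\le c$, because ${\rm tr}\,\Sigma\le1$. This proves (iv) on $Z'$. Every point of $Z$ is within $1/K$ of $Z'$, so (ii) extends it to $Z$. \hfill$\Box$

\subsection{The Test}

Let $\cS_0\subset\cS$ be compact, and let $m$ be one-to-one on $\cS_0$. For the ergodic and Poisson models the second condition always holds. For the small noise model it means that different functions of $\cS_0$ have different limit paths. This follows from the identifiability condition of \cite{Kut}, but it puts no restriction on how $\cS_0$ is parametrized.

We apply Lemma~\ref{L1} with
$$
K=\left\lceil(\ln\varphi^{-1})^{1/2}\right\rceil,\qquad Z=\varphi^{-1}\Pi_Km(\cS_0),\qquad x_\varphi=\varphi^{-1}\Pi_KY_\varphi .
$$
Let $\bar S$ be a minimum distance estimator, i.e., a measurable minimizer of $|Y_\varphi-m(S)|$ over $\cS_0$, and put $\bar\Sigma=\Pi_K\Sigma(\bar S)\Pi_K$. Take a variable $\upsilon$, uniform on $(0,1)$ and independent of the observations. Define the $p$-value $\pi$ and the statistic $\Delta_\varphi$ by
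$$
\Psi(\pi,x_\varphi,\bar\Sigma)=\upsilon,\qquad\Delta_\varphi=c_\pi .
$$
Given the observations, the test $\hat\psi_\varphi=\1_{\{\Delta_\varphi>c_\alpha\}}$ rejects with probability $\Psi(\alpha,x_\varphi,\bar\Sigma)$.

Suppose that $S_\varphi\in\cS$ and $S_\varphi\to S_0\in\cS_0$. Then $|m(\bar S)-m(S_0)|\le2|Y_\varphi-m(S_0)|$, and so $\bar S\to S_0$ in probability. Weak convergence is uniform over functions with a common bound and a common Lipschitz constant. Hence ${\cal N}$ and Lemma~\ref{L1} give
\begin{equation}\label{power}
\Ex_{S_\varphi}\hat\psi_\varphi=\alpha+\Ex\,b_\alpha(x)R(x,\mu)+o(1),
\end{equation}
where
$$
\mu=\varphi^{-1}\Pi_Km(S_\varphi),\qquad x=\mu+\Pi_K\xi,\qquad\xi\sim{\cal N}(0,\Sigma(S_0)).
$$
If $S_\varphi\in\cS_0$, then $\mu\in Z$, and the right side of \eqref{power} tends to $\alpha$ by (iv). By compactness this convergence is uniform on $\cS_0$.

We turn to consistency. A ball of radius $j\ge1$ contains at most $(3jK)^K$ points of $Z'$. Therefore, for all $y$,
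\begin{equation}\label{count}
K\sum_{z\in Z'}e^{-|z-y|/2}\le K\sum_{j\ge1}e^{-(j-1)/2}(3jK)^K\le(cK)^{2K}=\varphi^{-o(1)} .
\end{equation}
Let the true function $S$ be fixed, with $m(S)\notin m(\cS_0)$. By compactness, $\Pi_km(S)\notin\Pi_km(\cS_0)$ for some $k$. So $d_k(x_\varphi)\ge c/\varphi$ with probability tending to one. Then $\rho(x_\varphi)\to\infty$ by \eqref{d}, and
$$
R(x_\varphi,x_\varphi)\ge G_{x_\varphi}(1,1)^{-1}\longrightarrow1
$$
by \eqref{count}. Now (i) shows that $\Psi(\alpha,x_\varphi,\bar\Sigma)\to1$ in probability. We have proved the following.

\begin{proposition}\label{P1}
In any of the three models, let $\cS_0\subset\cS$ be compact and let $m$ be one-to-one on $\cS_0$. Then for every $\alpha\in(0,1)$
$$
\sup_{S\in\cS_0}\left|\Pb_S(\Delta_\varphi>c_\alpha)-\alpha\right|\longrightarrow0 .
$$
In particular, $\hat\psi_\varphi$ is ADF and $\hat\psi_\varphi\in{\cal K}_\alpha$. The test is consistent against every $S\in\cS$ with $m(S)\notin m(\cS_0)$.
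\end{proposition}

In the ergodic and Poisson models these alternatives are all $S\in\cS\setminus\cS_0$. In the small noise model they are all $S$ whose limit path is impossible under ${\cal H}_0$. This includes departures located where $\partial S/\partial\vartheta=0$, which the score-function test misses \cite[Section 2.1]{Kut}.

\subsection{Local Alternatives}

We fix $S_0\in\cS_0$ and introduce the following condition.

\medskip
${\cal C}.$ {\it There is a cone $C\ni0$ whose unit vectors form a compact set on which $Lu\ne0$, and there is $\gamma\in(0,1/2]$, such that}
\begin{align*}
\dist(S-S_0,C)&\le c\,\|S-S_0\|^{1+\gamma},&&S\in\cS_0,\\
\dist(S_0+su,\cS_0)&=o(s)\quad\mbox{\it as }s\downarrow0,&&u\in C .
\end{align*}

The requirement $Lu\ne0$ is a restriction only in the small noise model. The other requirements hold at every point of a wide class of families. Let $\cS_0=\Phi(q(\Theta))$, where $\Theta$ is a closed cube, $q$ is any real analytic map from a neighbourhood of $\Theta$ to $\RR^N$, and $\Phi$ is a regular family. By this we mean that $\Phi$ is one-to-one and has at each point an injective derivative with a quadratic remainder.

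Indeed, let $C_0$ be the cone of limit points of $s^{-1}(q(\Theta)-q_0)$ as $s\downarrow0$, where $\Phi(q_0)=S_0$. The functions
$$
s^{-1}\sup\left\{\dist(z-q_0,C_0):\ z\in q(\Theta),\ |z-q_0|\le s\right\},\quad s^{-1}\dist(q_0+sv,q(\Theta)),
$$
where $v\in C_0$, are globally subanalytic and have lower limit zero at $s=0$. A bounded globally subanalytic function of one variable has a limit at zero and approaches it at a power rate \cite{DM}. So we can take $C=\dot\Phi(q_0)C_0$. The families of \cite{Kut}, with $\vartheta$ in a closed interval, correspond to $N=1$ and $q(\vartheta)=\vartheta$.

The {\it Zariski closure} $\hat C$ is the set of $u$ such that $P(Lu)=0$ for every polynomial $P$ in finitely many coordinates which vanishes on $LC$. If $L$ is one-to-one and $C$ spans a finite-dimensional space, then $\hat C$ is the smallest real algebraic subset of this space containing $C$. At a regular point it is the tangent space.

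Let $S_s$ be a path with direction $u\notin\hat C$. We estimate the power at $S_{a\varphi}$, $a>0$. The homogeneous parts of a polynomial which vanishes on a cone vanish there too. So there is a homogeneous $P$, of degree $\kappa\ge1$, with $P=0$ on $LC$ and $P(Lu)\ne0$.

First we show that for all large $k$
\begin{equation}\label{inv}
\|S-S_0\|\le c\,|\Pi_k(m(S)-m(S_0))|,\qquad S\in\cS_0 .
\end{equation}
On the compact set of unit vectors $v\in C$ the functions $|\Pi_kLv|$ increase to $|Lv|>0$, so for large $k$ they are bounded away from zero. Together with ${\cal C}$ and ${\cal D}$ this gives \eqref{inv} near $S_0$. Outside a neighbourhood of $S_0$ the same compactness argument applies to $|\Pi_k(m(S)-m(S_0))|$. We fix such a $k$, so large that $P$ depends only on the first $k$ coordinates.

Put $z_0=\varphi^{-1}\Pi_Km(S_0)$ and $P_0=P(\cdot-z_0)$. For small $\varphi$ this polynomial is admissible in \eqref{R}. Let $z=\varphi^{-1}\Pi_Km(S)\in Z$ and $s=|\Pi_k(z-z_0)|$. By ${\cal C}$, ${\cal D}$ and \eqref{inv}, the vector $\Pi_k(z-z_0)$ is within $c\varphi^\gamma s^{1+\gamma}$ of $\Pi_kLC$. Since $\varphi s$ is bounded, it follows that
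\begin{equation}\label{small}
|P_0(z)|\le c\,\varphi^\gamma\,|\Pi_k(z-z_0)|^{\kappa+\gamma},\qquad z\in Z .
\end{equation}

We use \eqref{power} with $S_{a\varphi}$ in place of $S_\varphi$. Let $h=aLu$. For each value of $\xi$ we have $\mu-z_0\to h$ and $x-z_0\to h+\xi$ in $\ell^2$. By \eqref{small} and \eqref{count}, the last term of $G_x(P_0,P_0)$ is at most
$$
c\,\varphi^{2\gamma}e^{|x-z_0|}\,K\sum_{z\in Z'}e^{-|z-z_0|/2}\longrightarrow0 .
$$
As $z_0\in Z$, \eqref{d} gives $d(x)\le|x-z_0|+2$. Therefore
$$
\liminf R(x,\mu)\ge R_a=\frac{P(h)^2}{P(h+\xi)^2+(r^6+2+|h+\xi|)\sum_{j=1}^\kappa r^{2j}|D^jP(h+\xi)|^2}.
$$
We have $R_a>0$. As $a\to\infty$ the second term of the denominator is $O(a^{2\kappa-1})$, while $P(h)^2=a^{2\kappa}P(Lu)^2$. Hence $R_a\to1$.

By \eqref{small}, the limit points of bounded sequences $\Pi_k(z-z_0)$, $z\in Z$, are zeros of $P$. Thus
$$
\liminf d_k(x)\ge a\,\dist\left(\Pi_kLu,\{P=0\}\right)-|\xi| .
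$$
By \eqref{d} and the inequality $\rho\ge r>1$, the quantity $\liminf b_\alpha(x)$ is positive and tends to $1-\alpha$ as $a\to\infty$. We apply Fatou's lemma in \eqref{power}, first for $\varphi\to0$ and then for $a\to\infty$, and obtain the next result.

\begin{proposition}\label{P2}
Let the conditions of Proposition~\ref{P1} hold, and let $S_0$ be any point of $\cS_0$ satisfying ${\cal C}$. Then for every path with direction $u\notin\hat C$
$$
\liminf_{\varphi\to0}\Ex_{S_{a\varphi}}\hat\psi_\varphi>\alpha\quad\mbox{for all }a>0,\qquad\lim_{a\to\infty}\liminf_{\varphi\to0}\Ex_{S_{a\varphi}}\hat\psi_\varphi=1 .
$$
\end{proposition}

Note that the statistic $\Delta_\varphi$ does not depend on $S_0$, $u$ or $\alpha$.

\medskip
{\bf Example.} Consider the Poisson model \eqref{phase}, with $\vartheta_1$ in a closed interval around zero for which the intensities belong to $\cS$. Let $g$ be a bounded periodic function whose Fourier coefficients $\hat g_j$ are all nonzero. At $\vartheta_1=0$ condition ${\cal C}$ holds with $C=\{a\,g(\cdot-\theta):\ a,\theta\in\RR\}$, and the span of $C$ is dense in $L^2$. The ratios $w_j=\hat u_j/\hat g_j$ satisfy on $C$ the quadratic equations
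$$
w_jw_l=w_0w_{j+l},\qquad j,l\in\mathbb Z .
$$
Conversely, let a real function $u$ satisfy them. Then $|w_j|^2=w_0^2$, so either $u=0$ or $w_j=w_0z^j$ with $|z|=1$. Hence $\hat C=C$, and the test has power at the rate $n^{-1/2}$ in every direction which leaves the hypothesis.

\section{Other tests and models}

\subsection{Other tests}

Let us see whether another test can detect the directions in $\hat C\setminus C$. Suppose that ${\cal C}$ holds and that the span $V$ of $LC$ is finite-dimensional. Let $\psi_\varphi$ be tests, possibly randomized, with
\begin{equation}\label{sim}
\sup_{S\in\cS_0}|\Ex_S\psi_\varphi-\alpha|\longrightarrow0,
\end{equation}
and let $u\in\hat C$ be a direction. For large $k$ the map $\Pi_k$ is one-to-one on $V+\RR Lu$. If $Lu\notin V$, a linear form in $k$ coordinates would vanish on $V$ and not at $Lu$. So $Lu\in V$.

Choose $u_1,\ldots,u_N\in C$ such that the $Lu_i$ form a basis of $V$. For $w\in C\cup\{u\}$ write $Lw=\sum\theta_i(w)Lu_i$. The coordinates $\theta_i(w)$ are linear functions of $\Pi_kLw$. By ${\cal L}$, under $\Pb_{S_0}$ the log-likelihood ratio of a path with direction $w$ equals
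$$
\theta(w)\cdot\zeta_\varphi-\tfrac12\,\theta(w)\cdot J\theta(w)+o_{\Pb}(1),\qquad\zeta_\varphi=\left(\Lambda_\varphi(u_i)\right)_{i\le N}\Longrightarrow{\cal N}(0,J).
$$
Any sequence $\varphi\to0$ has a subsequence along which $(\psi_\varphi,\zeta_\varphi)\Rightarrow(\psi,\zeta)$. The limits of the likelihood ratios have mean one. Hence, along this subsequence, the power in the direction $w$ tends to $\beta(\theta(w))$, where
$$
\beta(\theta)=\Ex\left[\psi\,e^{\theta\cdot\zeta-\theta\cdot J\theta/2}\right].
$$
This function is entire, so $\beta-\alpha=\sum_{j\ge0}\beta_j$ with homogeneous polynomials $\beta_j$ of degree $j$.

By ${\cal C}$, each $w\in C$ is the direction of a path in $\cS_0$. Thus \eqref{sim} gives $\sum_ja^j\beta_j(\theta(w))=0$ for all $a>0$, and every $\beta_j(\theta(w))$ vanishes on $C$. Being a polynomial in $\Pi_kLw$, it also vanishes at $u\in\hat C$. Hence $\beta(\theta(u))=\alpha$, whatever the subsequence. The same applies to $au$, and we have proved the converse of Proposition~\ref{P2}.

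\begin{proposition}\label{P3}
Let ${\cal C}$ hold at $S_0$, and let $C$ span a finite-dimensional space. Then every test satisfying \eqref{sim} has $\Ex_{S_{a\varphi}}\psi_\varphi\to\alpha$ for all $a>0$ and all paths with direction in $\hat C$. Consequently, $\hat\psi_\varphi$ has nontrivial local power in every direction in which any such test has it.
\end{proposition}

{\bf Example.} Take an ergodic diffusion with $\sigma=1$ and
$$
S(\vartheta,x)=-x+\vartheta_1\left[h_1(x)+\vartheta_2h_2(x)+\chi(\vartheta_2)h_3(x)\right],\qquad\vartheta\in[-1,1]^2,
$$
where $h_1,h_2,h_3$ are bounded and linearly independent. At $\vartheta_1=0$ the cone $C$ is a surface in the space of functions $y_1h_1+y_2h_2+y_3h_3$.

If $\chi(\vartheta_2)=\vartheta_2^2$, then $\hat C$ is the quadric $y_1y_3=y_2^2$, and our test detects every direction outside it. If $\chi(\vartheta_2)=e^{\vartheta_2}$, then, as in Osgood's classical example \cite{Os}, no nonzero homogeneous polynomial vanishes at all the points $(1,\vartheta_2,e^{\vartheta_2})$. In this case no test satisfying \eqref{sim} has local power anywhere in the three-dimensional space.

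\medskip
At regular points one may prefer the score-function statistic, and it can be kept. Let $U$ be relatively open in $\cS_0$, and let $\Delta'_\varphi$ be any statistic with $\Delta'_\varphi\Rightarrow\Delta$ at each point of $U$. Put
\begin{align*}
U_j&=\left\{S\in\cS_0:\ \dist\left(m(S),m(\cS_0\setminus U)\right)\ge1/j\right\},\\
\omega(y)&=\left(1-2j\,\dist(y,m(U_j))\right)^+ .
\end{align*}
The compact sets $U_j$ increase to $U$. We let $j\to\infty$ with $j\varphi\to0$. If the convergence of $\Delta'_\varphi$ is locally uniform on $U$, we let $j$ grow so slowly that it remains uniform on $U_{2j}$. Given the observations, put $\tilde\Delta_\varphi=\Delta'_\varphi$ with probability $\omega(Y_\varphi)$, and $\tilde\Delta_\varphi=\Delta_\varphi$ otherwise.

By ${\cal N}$, $\omega(Y_\varphi)-\omega(m(S_\varphi))\to0$ in probability along every convergent sequence $S_\varphi$. So, outside an event of vanishing probability, the choice is made by an independent coin with success probability $\omega(m(S_\varphi))$. This probability is zero on $\cS_0\setminus U_{2j}$. If $\|S_\varphi-S_0\|=O(\varphi)$, it tends to one for $S_0\in U$ and to zero for $S_0\in\cS_0\setminus U$. It also tends to zero for fixed $S$ with $m(S)\notin m(\cS_0)$. This yields the following.

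\begin{proposition}\label{P4}
Under the conditions of Proposition~\ref{P1}, the test $\1_{\{\tilde\Delta_\varphi>c_\alpha\}}$ is ADF, lies in ${\cal K}_\alpha$, and is consistent against the alternatives described there. It has the local power of $\Delta'_\varphi$ at the points of $U$ and that of $\Delta_\varphi$ at the other points of $\cS_0$. It satisfies \eqref{sim} if $\Delta'_\varphi$ converges locally uniformly on $U$.
\end{proposition}

\subsection{The case of i.i.d.\ observations}

The score-function method of \cite{Kut} does not give an ADF test for an i.i.d.\ sample $X_1,\ldots,X_n$. The present construction applies without change. Let $\cS$ consist of the square roots of positive densities on $\RR$, with the $L^2$ norm. With the functions $g_k$ of Section~2.2 put
$$
Y_\varphi=\Big(\frac1n\sum_{j=1}^ng_k(X_j)\Big)_{k\ge1},\qquad m(S)=\Big(\int g_kS^2\Big)_{k\ge1}.
$$
Lyapunov's theorem gives ${\cal N}$. Condition ${\cal D}$ holds with $Lu=(2\int g_kS_0u)_{k\ge1}$, and both $m$ and $L$ are one-to-one. A path with a direction $u$ is differentiable in quadratic mean with the score $2u/S_0$. By \cite[Lemma 25.14]{vdV} this implies ${\cal L}$ with
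$$
\Lambda_\varphi(u)=\frac2{\sqrt n}\sum_{j=1}^n\frac{u(X_j)}{S_0(X_j)},\qquad{\rm I}(u)=4\int u^2 .
$$
Hence Propositions~\ref{P1}--\ref{P4} hold for every family of positive densities which is compact in the Hellinger distance.

\end{document}
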